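# The optimal complex domain for the $S$-transform asymptotics of the multiplicative spherical integral

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mergny and Potters related the multiplicative spherical integral of rank one to the logarithm of the $S$-transform. We determine how far their formula extends to complex values of the index. For positive spectra of condition number at most $\kappa$, it holds in the ellipse $|z|+|z+1|<\frac{\kappa+1}{\kappa-1}$, for every $\beta>0$ and every fixed number of leading non-zero indices, with an error $O(1/N)$. No larger open set works for all these spectra. In rank one the ellipse is free of zeros at every finite $N$, while for suitable two-valued spectra zeros approach any given non-real boundary point within $O(N^{-2/3})$. The exponent $2/3$ is optimal. The results inside the ellipse also hold for complex spectra in a disc, and they give zero-free polydiscs and asymptotics for Jack polynomials with boundedly many rows.

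## 1 Introduction

### 1.1 The $S$-transform and an ellipse

For a probability measure $\mu$ with compact support and non-zero mean, the $T$-transform and the (modified) $S$-transform are

$$\mathcal T_\mu(u)=\int\frac{a}{u-a}\,\mu(da),\qquad \tilde{\mathcal S}_\mu(z)=\frac{z}{z+1}\,\mathcal T_\mu^{(-1)}(z),$$

where the inverse is taken near $u=\infty$. The function $\ln\tilde{\mathcal S}_\mu$ is additive under free multiplicative convolution. We write $H_\mu(z)=\int_0^z\ln\tilde{\mathcal S}_\mu$.

Let $0<\varepsilon<1$. We call a vector or a measure *$\varepsilon$-confined* if it lies in a complex disc $\{|a-c|\le\varepsilon c\}$ with $c>0$. A positive spectrum with $a_{\max}/a_{\min}\le\kappa$ is $\varepsilon$-confined for $\varepsilon=\frac{\kappa-1}{\kappa+1}$. This note is about the ellipse with foci $-1,0$ and eccentricity $\varepsilon$:

$$\mathcal E_\varepsilon=\{z\in\mathbb C:\ |z|+|z+1|<1/\varepsilon\}.$$

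It will always enter through the identity

$$1-2\,\mathrm{Re}\,\frac{zv}{1-v}=\frac{|1-(1+z)v|^2-|zv|^2}{|1-v|^2},\tag{1}$$

whose right side is positive when $|v|\le\varepsilon$ and $z\in\mathcal E_\varepsilon$.

### 1.2 Multiplicative spherical integrals and complex indices

Throughout, $\theta=\beta/2$ and $n=N\theta$. For $\beta=1,2,4$, let $d_m$ be the leading principal minor of size $m$ of a Haar-rotated matrix with spectrum $\mathbf a\in(0,\infty)^N$. The multiplicative spherical integral is

$$\mathcal J_{\mathbf a}(s_1,\dots,s_N)=\mathbb E\prod_{m=1}^N d_m^{\,s_m-s_{m+1}},\qquad s_{N+1}=0.$$

We omit trailing zeros of the index. The definition for other $\beta$ is recalled in Section 2.1. By a saddle-point argument, Mergny and Potters [1] obtained

$$\lim_{N\to\infty}\frac1n\frac{d}{dz}\ln\mathcal J_{\mathbf a}(nz)=\ln\tilde{\mathcal S}_\mu(z)\tag{2}$$

for small $z$ with positive real part. They assume that the empirical measure $\mu_{\mathbf a}$ converges to $\mu$ and that the extreme eigenvalues converge to its edges. They also gave the limit for all $z>0$, and conjectured that $\frac1n\ln\mathcal J_{\mathbf a}(nz_1,\dots,nz_k)$ splits into a sum of rank one terms.

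For real indices and $\beta=1,2$, Husson [2] proved both statements and included outliers. For complex indices the integral oscillates, and the results we know of for general spectra are local. Gorin and Sun [3] treat $\beta=2$ in some complex neighborhood of the segment $[-1,0]$ (in our variable), and allow the non-zero indices to sit at arbitrary positions. For the additive Harish-Chandra–Itzykson–Zuber (HCIZ) integral of rank one, Guionnet and Maïda [4] treat a sufficiently small disc. The $S$-transform itself is commonly controlled on a small disc depending on the support, as in [5].

Our aim is to find the largest open set on which (2) holds for all $\varepsilon$-confined spectra. It is $\mathcal E_\varepsilon$. In Section 2 we show that the rank one integral has no zeros in a slightly larger ellipse, for all $N$ and $\beta$ (Theorem 1). In Section 3 we prove (2) and the fixed rank conjecture throughout $\mathcal E_\varepsilon$, for all $\beta>0$ (Theorem 2). Section 4 shows that the domain cannot be enlarged (Theorem 3). It also gives an example, for $\beta=2$, in which $\frac1N\ln|\mathcal J_{\mathbf a}(Nz)|$ has no limit on an open set. Section 5 deals with symmetric polynomials.

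## 2 Dixon–Anderson averages and absence of zeros at finite $N$

### 2.1 The spherical integral for complex spectra

Take points $b_1,\dots,b_M\in\mathbb C$, weights $\alpha_1,\dots,\alpha_M>0$, and a Dirichlet vector $\mathbf w$ with parameters $\alpha_i$. The *corner* $\boldsymbol\lambda$ of $\mathbf b$ is the list of the $M-1$ roots of

$$\sum_i w_i\prod_{l\ne i}(x-b_l).$$

These roots lie in the convex hull of the $b_i$. If $|y|\max|b_i|<1$, then

$$X(y):=\sum_i\frac{w_i}{1-yb_i}=\frac{\prod_l(1-y\lambda_l)}{\prod_i(1-yb_i)},\qquad \mathrm{Re}\,X(y)>\tfrac12 .\tag{3}$$

By continuity from $y=0$, the same identity holds for principal logarithms.

Start from $\boldsymbol\lambda^{(N)}=\mathbf a$ and take successive corners with all weights equal to $\theta$. This is the $\beta$-corner process, and as in [1] we set

$$\mathcal J_{\mathbf a}(\mathbf s)=\mathbb E\prod_{m=1}^N\prod_{i=1}^m\big(\lambda_i^{(m)}\big)^{s_m-s_{m+1}} .$$

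With principal powers, this is holomorphic for $\mathrm{Re}\,a_i>0$ and entire in $\mathbf s$.

We use two standard facts on the Jack polynomials $\mathrm j_{\mathbf m}$ of parameter $2/\beta$ [6, 7]. For a partition $\mathbf m$ with at most $N$ parts,

$$\mathcal J_{\mathbf a}(\mathbf m)=\frac{\mathrm j_{\mathbf m}(\mathbf a)}{\mathrm j_{\mathbf m}(\mathbf 1)},\qquad \mathrm j_{\mathbf m}(\mathbf a)=\mathrm j_{(m_1-m_N,\dots,m_1-m_1)}(1/\mathbf a)\prod_i a_i^{m_1}.\tag{4}$$

They give $\mathcal J_{\mathbf a}(s_1,\dots,s_N)=\mathcal J_{1/\mathbf a}(-s_N,\dots,-s_1)$ when $\mathbf s$ is a partition. For positive $\mathbf a$, both sides are Mellin transforms of compactly supported laws in the variables $s_m-s_{m+1}$. These laws have the same moments, so the symmetry holds for all $\mathbf s$. It extends analytically in $\mathbf a$.

Our statements are invariant under positive rescaling of $\mathbf a$. We may therefore write an $\varepsilon$-confined vector as $\mathbf a=\mathbf a(\mathbf b)$, with

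$$a_i=\frac1{1-\varepsilon b_i},\qquad |b_i|\le1 .$$

Apply the symmetry, condition on the first corner $1-\varepsilon\boldsymbol\lambda$ of $1/\mathbf a$, and apply the symmetry again. By (3),

$$\mathcal J_{\mathbf a(\mathbf b)}(s_1,\dots,s_k)=\mathbb E\Big[X(\varepsilon)^{s_1}\,\mathcal J_{\mathbf a(\boldsymbol\lambda)}(s_2,\dots,s_k)\Big].\tag{5}$$

In particular $\mathcal J_{\mathbf a}(s)=\mathbb E(\sum_i w_ia_i)^s$.

### 2.2 A curvature inequality

Let $\mathbb D$ be the open unit disc, and write $\omega_-=\max(-\omega,0)$.

**Proposition 1.** *Let $h$ be holomorphic and zero-free near $\overline{\mathbb D}$, and let $\alpha_1,\dots,\alpha_M>0$ have sum $\nu$. Put*

$$\omega(\varphi)=\frac\nu2+\mathrm{Re}\,\frac{xh'(x)}{h(x)},\qquad x=e^{i\varphi}.$$

*If $\int_0^{2\pi}\omega_-\,d\varphi<\pi$, then $F(\mathbf b)=\mathbb E\prod_{l=1}^{M-1}h(\lambda_l)$ has no zero in $\overline{\mathbb D}^M$.*

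For $M=2$ and $\alpha_1=\alpha_2=1$, this is Paatero's criterion that boundary rotation less than $4\pi$ implies univalence [8]. The proof adapts the total curvature method behind that criterion and behind Umezawa's valence bounds [9].

*Proof.* The case $M=1$ is trivial. Suppose first that $M\ge2$, that the $b_i$ are distinct points of the unit circle in cyclic order, and that $F(\mathbf b)=0$.

*Step 1: an auxiliary function.* For real ordered points, the corner interlaces with $\mathbf b$ and has the Dixon–Anderson density [10], [11, Section 4.2]

$$\frac{\Gamma(\nu)}{\prod_i\Gamma(\alpha_i)}\ \frac{\prod_{l<l'}|\lambda_l-\lambda_{l'}|\ \prod_{l,i}|\lambda_l-b_i|^{\alpha_i-1}}{\prod_{i<i'}|b_i-b_{i'}|^{\alpha_i+\alpha_{i'}-1}} .$$

Expanding the Vandermonde determinant shows that $F(\mathbf b)$ equals a non-vanishing factor times

$$\det\Big[\int_{b_j}^{b_{j+1}}x^{l-1}h(x)\prod_i(x-b_i)^{\alpha_i-1}dx\Big]_{j,l=1}^{M-1}.$$

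This identity continues analytically to our configuration, with the integrals taken along chords. Indeed, we can slide the points along the circle into its upper half and then lower them vertically to the real axis. During this motion the points stay distinct, and no point enters the interior of a segment $[b_j,b_{j+1}]$. A change of branch only multiplies a row by a non-zero constant.

Since the determinant vanishes, there is a polynomial $p\neq0$ of degree at most $M-2$ such that

$$f(x)=\int_{b_1}^xp(u)\,h(u)\prod_i(1-u/b_i)^{\alpha_i-1}du$$

vanishes at every $b_i$. Near $b_i$, the function $f$ is $(1-x/b_i)^{\alpha_i}$ times a holomorphic function. Hence $f'/f$ is meromorphic near $\overline{\mathbb D}$. Its poles in $\overline{\mathbb D}$ are the zeros of $f$. They are simple with positive residues, and the residue at $b_i$ is at least $\alpha_i$.

*Step 2: two integrals.* Let $q=xf'/f$. On the unit circle put

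$$A=\mathrm{Re}\,q,\qquad B=\mathrm{Re}\,(1+xf''/f').$$

Since $\mathrm{Re}\frac{x}{x-c}=\frac12$ for $|x|=|c|=1$, both extend to real-analytic functions of $\varphi$. A pole of $f'/f$ with residue $\sigma$ contributes $2\pi\sigma$ to $\int A$ if it is inside the circle, and $\pi\sigma$ if it is on the circle. Therefore

$$\int_0^{2\pi}|A|\ \ge\ \pi\nu.\tag{6}$$

Count $M-2$ roots $c$ of $p$, placing the missing ones at infinity. Then

$$B=\omega+\sum_c\Big(\mathrm{Re}\frac{x}{x-c}-\frac12\Big)=\omega+\sum_c\frac{1-|c|^2}{2|x-c|^2}.$$

A root on the circle contributes zero. Any other root contributes a term of $L^1$ norm $\pi$. If $M_0$ roots lie on the circle, then, since $\int\omega=\pi\nu$,

$$\int_0^{2\pi}|B|\ \le\ \pi\nu+2\int_0^{2\pi}\omega_-+\pi(M-2-M_0).\tag{7}$$

*Step 3: comparison.* The zeros of $f$ cut the circle into at least $M$ arcs. On each arc consider $\Lambda=|\mathrm{Arg}(iq)|\in[0,\pi]$. Near an endpoint $\varphi_0$ we have $iq=\frac{d}{d\varphi}\ln f\sim\sigma/(\varphi-\varphi_0)$ with $\sigma>0$. So $\Lambda$ starts at $0$ and ends at $\pi$. It is piecewise smooth, and it can jump only at roots of $p$, by at most $\pi$.

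We have $\mathrm{Im}(iq)=A$ and $\frac{d}{d\varphi}\arg q=B-A$. Outside a finite set this gives $\Lambda'=\mathrm{sgn}(A)(B-A)$, and so $|A|\le|B|-\Lambda'$. Summing over the arcs,

$$\int|A|\le\int|B|-\pi M+\pi M_0 .$$

Together with (6) and (7), this forces $\int\omega_-\ge\pi$, a contradiction.

*Step 4: general points.* If $b_1=b_2$, then $F$ is $h(b_1)$ times the same average with these two points merged and their weights added. Hence $F$ has no zero on the torus $\mathbb T^M$.

The winding number of $F$ in each variable is then constant on the torus, and it is non-negative because $F$ is holomorphic. The sum of these numbers is the winding number of $F(x,\dots,x)=h(x)^{M-1}$, which is zero. So they all vanish.

Suppose $F$ has no zero on $\overline{\mathbb D}^{\,j-1}\times\mathbb T^{M-j+1}$. The number of zeros in the variable $b_j\in\mathbb D$ is then constant on the connected set $\overline{\mathbb D}^{\,j-1}\times\mathbb T^{M-j}$, so it is zero. Induction on $j$ finishes the proof. ∎

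### 2.3 Zeros of the rank one spherical integral

Take $h(x)=(1-\varepsilon x)^{nz}$ and $\alpha_i=\theta$. By (3) and (5), $\mathcal J_{\mathbf a}(nz)=F(\mathbf b)/\prod_ih(b_i)$. Write $|z|+|1+z|=1/\varepsilon+d$. By (1) with $v=\varepsilon x$, there is an angle $\varphi_0$ such that

$$\omega(\varphi)=\frac n2\cdot\frac{\varepsilon^2(d^2-2d|z|)+2\varepsilon|1+z|\,\big(1-\cos(\varphi-\varphi_0)\big)}{|1-\varepsilon x|^2}.$$

For $d\le0$ this is non-negative. For $0<d\le1$ we have $|1+z|\ge(1/\varepsilon-1)/2$. So $\omega$ is negative only on an arc of length $O(\sqrt d)$, where it is $O(nd)$. Hence $\int\omega_-\le C_\varepsilon nd^{3/2}$, and Proposition 1 gives our first result.

**Theorem 1.** *There is $c_\varepsilon>0$ such that, for all $N\ge1$, all $\beta>0$ and all $\varepsilon$-confined $\mathbf a\in\mathbb C^N$,*

$$\boxed{\ \mathcal J_{\mathbf a}(nz)\ne0\qquad\text{whenever}\qquad|z|+|z+1|\le\frac1\varepsilon+\frac{c_\varepsilon}{(1+n)^{2/3}}\ }$$

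**Remark:** For $z$ in the open ellipse, Theorem 1 can also be deduced from Ruscheweyh's convolution theorem for prestarlike functions [12]. We use Proposition 1 because it gives the margin $n^{-2/3}$ and allows the more general functions $h$ needed in higher rank.

**Remark:** Taking for $h$ an exponential shows that, for real $\mathbf a$, the rank one HCIZ integral $\mathbb E\,e^{nz\sum w_ia_i}$ has no zero in $|z|\le1/(a_{\max}-a_{\min})$. This radius is asymptotically optimal. With half of the $a_i$ equal to $1$ and half equal to $-1$, the integral vanishes at $nz=it$ for each positive zero $t$ of the Bessel function $J_{(n-1)/2}$, and the first such zero is asymptotic to $n/2$.

## 3 Extension to finite rank: asymptotic behavior in the ellipse

### 3.1 The $S$-transform in the ellipse

Let $\mu$ be $\varepsilon$-confined, and write $a=1/(1-\varepsilon b)$ as before. For $\eta\in\mathbb D$ put

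$$t=\frac\eta\varepsilon,\qquad P(\eta)=\int\frac{\mu(da)}{1-\eta b},\qquad\phi_z(\eta)=z+(1-t)P(\eta).$$

Direct substitution gives $\phi_z(\eta)=z-\mathcal T_\mu\big(\frac t{t-1}\big)$.

Let $\varepsilon<r<1$ and $z\in\mathcal E_{\varepsilon/r}$. Since $\mathrm{Re}\,P>\frac12$, identity (1) with $v=1/t$ gives

$$\mathrm{Re}\,\frac{\phi_z(\eta)}{1-t}>\frac12+\mathrm{Re}\,\frac z{1-t}>0\qquad(|\eta|=r).\tag{8}$$

By the argument principle, for each $z\in\mathcal E_\varepsilon$ the function $\phi_z$ has exactly one zero $\eta_z=\varepsilon t_z$ in $\mathbb D$, and this zero is simple. The map $z\mapsto t_z$ is holomorphic and injective, with $t_0=1$ and $t_{-1}=0$. Therefore

$$\tilde{\mathcal S}_\mu(z)=\frac z{1+z}\,\frac{t_z}{t_z-1}=\frac{t_zP(\eta_z)}{1+z}\tag{9}$$

is holomorphic and zero-free on $\mathcal E_\varepsilon$. By Hurwitz's theorem it depends continuously on $\mu$ for the weak topology. We take the logarithm that is principal at $z=0$, so that $H_\mu$ is defined on all of $\mathcal E_\varepsilon$.

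### 3.2 A dual representation

Let $\mathbf y=(y_0,\dots,y_j)$, and let $\boldsymbol\eta=(\eta_1,\dots,\eta_j)$ be its corner for weights $\gamma=(\gamma_0,\dots,\gamma_j)$ of sum $\nu>0$. Suppose $\Phi$ is symmetric and holomorphic on $(\rho\mathbb D)^j$, with $\rho>\max|y_m|$. We set

$$\mathcal D_\gamma[\Phi](\mathbf y)=\mathbb E\,\Phi(\boldsymbol\eta).$$

The Dirichlet law continues holomorphically to all complex $\gamma$ of sum $\nu$, as a distribution supported on the simplex [13, Chapter 6]. This defines $\mathcal D_\gamma$ for such $\gamma$. It is continuous in $\Phi$ for locally uniform convergence, and its value is holomorphic in $\mathbf y$ and $\gamma$. For a zero-free function $G$ of one variable we write

$$Z_\gamma[G]=\frac{\mathcal D_\gamma[G^{\otimes j}](\mathbf y)}{\prod_{m=0}^jG(y_m)}.$$

Suppose $G(y)=\prod_i(1-yb_i)^{-\alpha_i}$, with $\alpha_i>0$, $\sum\alpha_i=\nu$ and $\max|y_m|\max|b_i|<1$. Then we have Dixon's duality [10, 13]:

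$$Z_\gamma[G]=\mathbb E\prod_{m=0}^jX(y_m)^{-\gamma_m}.\tag{10}$$

To check it, take $\gamma$ positive, and let $\mathbf w,\mathbf w'$ be independent Dirichlet vectors with parameters $\alpha,\gamma$. Recall that $\mathbb E(\sum w_ic_i)^{-\nu}=\prod c_i^{-\alpha_i}$ when $\mathrm{Re}\,c_i>0$, and consider

$$\mathbb E\Big(\sum_{i,m}\frac{w_iw'_m}{1-y_mb_i}\Big)^{-\nu}.$$

Averaging first over $\mathbf w'$ gives the right side of (10). Averaging first over $\mathbf w$, and using (3) for the corner of $\mathbf y$, gives the left side. Complex $\gamma$ follow by continuation.

From now on $y_0=0$ and $y_1=\varepsilon$. We set

$$g_{\mathbf b}(y)=\prod_i(1-yb_i)^{-\theta},\qquad \hat g_{\mathbf b}=g_{\mathbf b}/g_{\mathbf b}(\varepsilon).$$

Define an operator from functions of $j$ variables to functions of $j-1$ variables by

$$\mathcal B_{\nu,s}[\Phi](y_2,\dots,y_j)=\mathcal D_\gamma[\Phi](0,\varepsilon,y_2,\dots,y_j),\qquad\gamma=\big(\nu+s,\,-s-(j-1)\theta,\,\theta,\dots,\theta\big).\tag{11}$$

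By (3), $\hat g_{\boldsymbol\lambda}(y)=\hat g_{\mathbf b}(y)X(\varepsilon)^\theta X(y)^{-\theta}$. Since $X(0)=1$, (10) gives

$$\mathbb E\big[X(\varepsilon)^s\,\hat g_{\boldsymbol\lambda}^{\otimes(j-1)}\big]=\mathcal B_{n,s}\big[\hat g_{\mathbf b}^{\otimes j}\big].$$

Induction on $k$ in (5) now yields, for $N>k$,

$$\mathcal J_{\mathbf a}(s_1,\dots,s_k)=\mathcal B_{n-(k-1)\theta,s_k}\cdots\mathcal B_{n-\theta,s_2}\,\mathcal B_{n,s_1}\big[\hat g_{\mathbf b}^{\otimes k}\big].\tag{12}$$

### 3.3 From absence of zeros to concentration

Fix $\beta$, $k$ and $K=\overline{\mathcal E_{\varepsilon'}}$, where $\varepsilon<\varepsilon'<1$. Every compact subset of $\mathcal E_\varepsilon$ lies in such a $K$. Fix radii with $\varepsilon/\varepsilon'<r<R<1$. In what follows $1\le j\le k$, $z\in K$, $|y_m|\le r$, $g=g_{\mathbf b}$, and

$$\gamma^z=(n+nz,\,-nz,\,0,\dots,0).$$

Constants may depend on the fixed data, but not on $N$, $z$, $\mathbf y$ or $\mathbf b\in\overline{\mathbb D}^N$. We write $U\asymp V$ if $|U/V|$ is bounded above and below by positive constants.

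**Lemma 1.** *There are $\delta,C>0$ with the following property. If $\gamma$ has real sum, $\|\gamma-\gamma^z\|_1\le\delta n$, and $\psi$ is holomorphic on $R\mathbb D$ with $|\psi|\le\delta n$, then*

$$e^{-Cn}\le\big|Z_\gamma[ge^\psi]\big|\le e^{Cn}.$$

*Proof.* Since $Z_\gamma[cG]=Z_\gamma[G]/c$, we may assume $\psi(0)=0$, at the cost of doubling the bound on $\psi$. Put $G=ge^\psi$ and $\nu=\sum\gamma_m$, and choose $r<r_1<r_2<R$. For $|y|\le r_2$ and small $\delta$,

$$\mathrm{Re}\,\frac{yG'(y)}{G(y)}\ge-\frac{nr_2}{1+r_2}-C\delta n>-\frac\nu2 .$$

The Herglotz formula for $\nu+2yG'/G$ then gives

$$G(y)=\exp\Big(-\int\ln(1-yb)\,\alpha(db)\Big),\qquad|y|<r_2,$$

where $\alpha$ is a positive measure of mass $\nu$ on the circle $|b|=1/r_2$. By continuity of $\mathcal D_\gamma$, it is enough to prove uniform bounds when $\alpha$ has finite support.

Multiply the atoms of $\alpha$ by a complex number $\tau$ with $|\tau|\le r_2/r_1$, and call $Z(\tau)$ the resulting value of (10). By (3),

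$$Z(\tau)=\frac{\mathbb E\prod_lh(\lambda_l)}{\prod_ih(\tau b_i)},\qquad h(x)=\prod_m(1-y_mx)^{-\gamma_m}.$$

On the circle $|x|=1/r_1$, identity (1) gives

$$\nu+2\,\mathrm{Re}\frac{xh'}h=\mathrm{Re}\sum_m\gamma_m\frac{1+y_mx}{1-y_mx}\ \ge\ n\Big(1-2\,\mathrm{Re}\frac{z\varepsilon x}{1-\varepsilon x}\Big)-C\delta n\ >0$$

for small $\delta$. Proposition 1, rescaled to the disc of radius $1/r_1$, shows that $Z(\tau)\ne0$.

Each $X(y_m)$ stays in a fixed compact subset of the right half-plane, so $|Z(\tau)|\le e^{Cn}$. Also $Z(0)=1$. Harnack's inequality for $Cn-\ln|Z(\tau)|$ gives the lower bound at $\tau=1$. ∎

We use the lemma as zero-free regions are used in Lee–Yang theory. Suppose $F$ is holomorphic on the ball of radius $\delta n$ of a finite-dimensional normed space, with $e^{-Cn}\le|F|\le e^{Cn}$. The Borel–Carathéodory and Cauchy inequalities on complex lines give, for bounded $u$ and large $n$,

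$$\ln\frac{F(u)}{F(0)}=L(u)+O(1/n),\qquad\text{with } L\text{ linear and }L(u)=O(1).\tag{13}$$

**Lemma 2.** *Let $\gamma=\gamma^z+O(1)$ have real sum, and let $n$ be large.*

1. *If $\gamma'=\gamma+O(1)$ has the same sum, then $Z_{\gamma'}[g]\asymp Z_\gamma[g]$.*
2. *Put $\ell[\Phi]=\mathcal D_\gamma[g^{\otimes j}\Phi](\mathbf y)/\mathcal D_\gamma[g^{\otimes j}](\mathbf y)$. For symmetric holomorphic $\Phi,\Psi$ on $(R\mathbb D)^j$, with the supremum norm,*

$$|\ell[\Phi]|\le C\|\Phi\|,\qquad\big|\ell[\Phi\Psi]-\ell[\Phi]\,\ell[\Psi]\big|\le\frac Cn\|\Phi\|\,\|\Psi\|.$$

*Proof.* The first part is (13) in the variable $\gamma'-\gamma$.

For the second, choose $r<\rho<R$ and apply Lemma 1 with $\rho$ in place of $R$. We have

$$\ell\big[(e^\psi)^{\otimes j}\big]=e^{\sum_m\psi(y_m)}\,Z_\gamma[ge^\psi]\big/Z_\gamma[g].$$

Apply (13) on the span of two functions $\psi_1,\psi_2$ bounded by $1$ on $\rho\mathbb D$. For $\Phi=(e^{\psi_1})^{\otimes j}$ and $\Psi=(e^{\psi_2})^{\otimes j}$, this gives $\ell[\Phi]=O(1)$ and $\ell[\Phi\Psi]-\ell[\Phi]\ell[\Psi]=O(1/n)$.

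It remains to decompose a general $\Phi$ into such functions. Expand it in the monomials $\prod_l(\eta_l/\rho)^{p_l}$. The coefficients have $\ell^1$ norm at most $C\|\Phi\|$. With independent uniform signs $\sigma_i$, the symmetrization of one monomial equals

$$\frac{(2j)^j}{j!}\ \mathbb E_\sigma\Big[\sigma_1\cdots\sigma_j\prod_{l=1}^j\Big(1+\frac1{2j}\sum_{i=1}^j\sigma_i(\eta_l/\rho)^{p_i}\Big)\Big].$$

The product over $l$ has the form $(e^\psi)^{\otimes j}$ with $|\psi|\le\ln2$ on $\rho\mathbb D$. Both estimates follow by summing the uniformly convergent series. ∎

### 3.4 Factorization and asymptotic behavior

For real $\nu=n+O(1)$, let $Q_\nu(s)=Z_{(\nu+s,-s)}[g]$, taken with $j=1$ and $\mathbf y=(0,\varepsilon)$.

**Factorization.** Let $\Phi$ be symmetric and holomorphic with $\Phi\asymp1$ on $(R\mathbb D)^j$. With $s=nz$ and $\gamma$ as in (11), the definitions give

$$\mathcal B_{\nu,s}\big[\hat g^{\otimes j}\Phi\big]=\hat g^{\otimes(j-1)}\,Z_\gamma[g]\,\ell[\Phi].$$

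By Lemma 2, $Z_\gamma[g]\asymp Z_{(\nu+s,-s,0,\dots,0)}[g]$. The latter equals $Q_\nu(s)$, because a point of weight zero is itself a root of the corner. Moreover $\ell[\Phi]$ and $\ell[1/\Phi]$ are bounded, and their product is $1+O(1/n)$. So $\ell[\Phi]\asymp1$, and

$$\mathcal B_{\nu,s}\big[\hat g^{\otimes j}\Phi\big]=Q_\nu(s)\,\hat g^{\otimes(j-1)}\,\tilde\Phi,$$

where $\tilde\Phi$ is symmetric and holomorphic with $\tilde\Phi\asymp1$ on $(r\mathbb D)^{j-1}$. We apply this $k$ times in (12), starting from $\Phi=1$ and using a fixed decreasing sequence of radii in $(\varepsilon/\varepsilon',1)$. The result is

$$\mathcal J_{\mathbf a}(nz_1,\dots,nz_k)\asymp\prod_{i=1}^kQ_{n-(i-1)\theta}(nz_i),\qquad z_i\in K.\tag{14}$$

**The rank one factors.** Now take $j=1$, $s=nz$ and $\gamma=(\nu+s,-s-1)$, and use the notation of Section 3.1 for $\mu=\mu_{\mathbf a}$. Under $\mathcal D_\gamma$, the variable $t=\eta/\varepsilon$ has the (continued) Beta law with parameters $\gamma_0,\gamma_1$. Since $\eta g'/g=n(P-1)$, integration by parts gives

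$$\ell\big[\gamma_0(1-t)-\gamma_1t+n(1-t)(P-1)\big]=0 .$$

Thus $\ell[\phi_z]=O(1/n)$. By (8) and the maximum principle, $(t-t_z)/\phi_z$ is holomorphic and uniformly bounded on $R\mathbb D$. Lemma 2, applied to this function and $\phi_z$, gives

$$\ell[t]=t_z+O(1/n).$$

For $z\in\partial K$, the point $t_z$ stays away from $0$ and $1$. Indeed, the equation $z=(t_z-1)P(\eta_z)$ and $P(0)=1$ give $|z|\le C|t_z-1|$ and $|1+z|\le C|t_z|$. Multiplying a Beta density by $t$ or by $1-t$ raises the corresponding parameter by one. Hence, by (9),

$$\frac{Q_\nu(s+1)}{Q_\nu(s)}=-\frac{s+1}{\nu+s}\,\frac{\ell[t]}{1-\ell[t]}=\tilde{\mathcal S}_{\mu_{\mathbf a}}(z)\big(1+O(1/n)\big),\qquad z\in\partial K.$$

We have $Q_\nu(0)=1$. By Lemma 1 for a slightly larger ellipse, $W=\ln Q_\nu$ is holomorphic with $W(0)=0$, and $W''=O(1/n)$ within distance $1$ of $nK$. Therefore

$$e^{W'(nz)}\big/\tilde{\mathcal S}_{\mu_{\mathbf a}}(z)=1+O(1/n)$$

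on $\partial K$, and on all of $K$ by the maximum principle.

The difference $W'(nz)-\ln\tilde{\mathcal S}_{\mu_{\mathbf a}}(z)$ is thus within $O(1/n)$ of $2\pi i\mathbb Z$. It is continuous in $(z,\mathbf b)$ and vanishes at $\mathbf b=0$, so it is $O(1/n)$. Integrating gives $W(nz)=nH_{\mu_{\mathbf a}}(z)+O(1)$.

By (14), the holomorphic function $\ln\mathcal J_{\mathbf a}(nz_1,\dots,nz_k)-n\sum_iH_{\mu_{\mathbf a}}(z_i)$ has bounded real part on $K^k$, and it vanishes at the origin. It is therefore bounded, together with its derivatives, on compact subsets of the interior. Since $K$ was arbitrary, we have proved the following.

**Theorem 2.** *Fix $\beta>0$, $k\ge1$, $0<\varepsilon<1$ and a compact set $K\subset\mathcal E_\varepsilon$. For large $N$, uniformly over $\varepsilon$-confined $\mathbf a\in\mathbb C^N$ and $z_1,\dots,z_k\in K$, the spherical integral does not vanish and*

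$$\boxed{\begin{aligned}\ln\mathcal J_{\mathbf a}(nz_1,\dots,nz_k,0,\dots,0)&=n\sum_{i=1}^kH_{\mu_{\mathbf a}}(z_i)+O(1),\\ \frac1n\frac{\partial}{\partial z_i}\ln\mathcal J_{\mathbf a}(nz_1,\dots,nz_k,0,\dots,0)&=\ln\tilde{\mathcal S}_{\mu_{\mathbf a}}(z_i)+O(1/N).\end{aligned}}$$

Suppose in particular that the assumptions of [1] hold, with limiting edges $0<a_-<a_+$. Since $\tilde{\mathcal S}_\mu$ is continuous in $\mu$, formula (2) and the fixed rank conjecture of [1] hold locally uniformly in

$$|z|+|z+1|<\frac{a_++a_-}{a_+-a_-}.$$

## 4 Optimality: two examples

### 4.1 Two-valued spectra

Let $z_0$ be a non-real point of $\partial\mathcal E_\varepsilon$. By conjugation we may assume $\mathrm{Im}\,z_0>0$. Put

$$m_0=|z_0|-|1+z_0|\in(-1,1),\qquad x_0=-\frac{|1+z_0|}{1+z_0}.$$

The point $x_0$ lies on the open upper half of the unit circle. Let $\mathbf a$ have $\lfloor N(1+m_0)/2\rfloor$ entries equal to $1+\varepsilon$, and all others equal to $1-\varepsilon$. These spectra satisfy the assumptions of [1].

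We have $\sum w_ia_i=1+\varepsilon x$, where $(1+x)/2$ has a Beta law. Substituting $x=\tanh\xi$ gives

$$\mathcal J_{\mathbf a}(nz)=C_N\int_{\mathbb R}e^{\,n\Theta(\xi)+n(z-z_0)\chi(\xi)+\tau_N\xi}\,d\xi,\tag{15}$$

where $C_N>0$, the number $\tau_N$ comes from rounding and satisfies $|\tau_N|\le\beta$, and

$$\chi=\ln(1+\varepsilon x),\qquad\Theta=m_0\xi-\ln\cosh\xi+z_0\chi .$$

We work in the strip $|\mathrm{Im}\,\xi|\le\pi/4$, which $\tanh$ maps onto $\overline{\mathbb D}\setminus\{\pm1\}$. The equation of the ellipse gives $1-\varepsilon m_0=2\varepsilon|1+z_0|$ and $m_0=-\varepsilon(1+z_0+\bar z_0)$. Consequently

$$\Theta'=m_0-x+\frac{\varepsilon z_0(1-x^2)}{1+\varepsilon x}=-\varepsilon(1+z_0)\frac{(x-x_0)^2}{1+\varepsilon x}.$$

So the only critical point in the strip is a double saddle $\xi_0$ on the upper edge. On the two edges we have $1-x^2=-2ix\,\mathrm{Im}\,x$, and (1) with $v=-\varepsilon x$ gives

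$$\mathrm{Im}\,\Theta'=-\varepsilon|1+z_0|\ \frac{|x-x_0|^2}{|1+\varepsilon x|^2}\ \mathrm{Im}\,x.\tag{16}$$

It follows that $\mathrm{Im}\,\Theta'''(\xi_0)<0$. Hence exactly two of the three steepest descent directions at $\xi_0$ point into the strip.

By (16), the descent field $-\overline{\Theta'}$ points strictly inward on both edges, except at $\xi_0$. The two descent curves therefore remain in the strip. Away from $\xi_0$ the quantity $|\Theta'|$ is bounded below, so both curves go to infinity. They cannot go to the same end of the strip. If they did, they would enclose a region on which the bounded harmonic function $\mathrm{Im}\,\Theta$ has constant boundary values, and $\Theta$ would be constant.

We may thus move the contour in (15) to the union of these two curves. At arclength $l$ from $\xi_0$,

$$\Theta-\Theta(\xi_0)\le-c\min(l^3,l),\qquad|\chi-\chi(\xi_0)|\le Cl .$$

Put $z=z_0+\zeta n^{-2/3}$ and $\xi=\xi_0+un^{-1/3}$. Divide (15) by $C_Nn^{-1/3}$ times the value of the integrand at $\xi_0$. By dominated convergence, the quotient tends locally uniformly in $\zeta$ to

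$$\int\exp\Big(\tfrac16\Theta'''(\xi_0)u^3+\zeta\chi'(\xi_0)u\Big)du,$$

where the contour joins two different descent directions. Since $\chi'(\xi_0)\ne0$, this equals $c_1\mathrm{Ai}(c_2\zeta)$ with $c_1c_2\ne0$. The Airy function has zeros, so Hurwitz's theorem produces zeros of (15) with bounded $\zeta$.

Finally, any non-real point outside $\mathcal E_\varepsilon$ lies on $\partial\mathcal E_{\tilde\varepsilon}$ for some $\tilde\varepsilon\le\varepsilon$, and the construction applies with $\tilde\varepsilon$.

**Theorem 3.** *Fix $\beta>0$, $0<\varepsilon<1$ and a non-real $z_0\notin\mathcal E_\varepsilon$. There are spectra $\mathbf a\in[1-\varepsilon,1+\varepsilon]^N$, taking two fixed values with positive limiting proportions, such that for all large $N$*

$$\boxed{\ \mathcal J_{\mathbf a}(nz_N)=0\quad\text{for some}\quad z_N=z_0+O(N^{-2/3})\ }$$

For these spectra the logarithmic derivative in (2) has poles converging to $z_0$. Every open set not contained in $\mathcal E_\varepsilon$ contains such a point $z_0$. So the ellipse in Theorem 2 cannot be replaced by a larger open set, even for positive spectra and $k=1$. Taking $z_0\in\partial\mathcal E_\varepsilon$ shows that the margin in Theorem 1 has the right order.

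**Remark:** The same example shows that $\mathcal E_\varepsilon$ is the largest domain containing it to which the $S$-transforms of all measures on $[1-\varepsilon,1+\varepsilon]$ extend. For the limiting two-point measure, $\mathcal T_\mu(u)=z$ is a quadratic equation in $u$, and its discriminant has simple zeros at $z_0$ and $\bar z_0$.

### 4.2 A sequence of spectra with no limit

For real $z$, the exponential growth rate depends only on the limiting measure and the limiting extreme eigenvalues, even beyond the ellipse [1, 2]. One might hope that some other function of these data gives the rate for all complex $z$. It does not.

Take $\beta=2$ and distinct positive $a_j$. The Hermite–Genocchi formula for the divided difference of $x^{s+N-1}$ reads

$$\mathrm h_s(\mathbf a):=\sum_{j=1}^N\frac{a_j^s}{\prod_{i\ne j}(1-a_i/a_j)}=\mathcal J_{\mathbf a}(s)\prod_{j=1}^{N-1}\Big(1+\frac sj\Big).\tag{17}$$

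Fix $\kappa>1$ and let $a_j=\kappa^{j/N}$. Let $\mathbf a'$ be the same vector with its last entry replaced by $a_N'=\kappa^{1-1/(2N)}$. Both sequences satisfy the assumptions of [1], with the same measure and the same edges.

For $\tau=2\pi i/\ln\kappa$ we have $a_j^{N\tau}=1$ and $(a_N')^{N\tau}=-1$. Hence

$$\mathrm h_{N(\tau+z)}(\mathbf a)=\mathrm h_{Nz}(\mathbf a),\qquad\mathrm h_{N(\tau+z)}(\mathbf a')=\mathrm h_{Nz}(\mathbf a')-\frac{2(a_N')^{Nz}}{\prod_{i<N}(1-a_i/a_N')}.$$

Let $|z|\le\delta$. By (17), both $|\mathrm h_{Nz}(\mathbf a)|$ and $|\mathrm h_{Nz}(\mathbf a')|$ are at most

$$\exp\Big(N\delta\ln\kappa+N\int_0^1\ln(1+\delta/x)\,dx\Big),$$

and this exponential rate tends to $0$ with $\delta$. The subtracted term has modulus at least $\kappa^{-N\delta}(1-1/\kappa)^{1-N}$, so it dominates when $\delta$ is small. There are therefore $c>0$ and $0<\delta<|\tau|$ such that, for large $N$,

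$$\boxed{\ |\mathcal J_{\mathbf a'}(Nz)|\ \ge\ e^{cN}\,|\mathcal J_{\mathbf a}(Nz)|\qquad\text{for }|z-\tau|\le\delta\ }$$

Moving one eigenvalue by $O(1/N)$ changes the exponential order. The product in (17) is common to both spectra and has a finite exponential rate on this disc. So if we use $\mathbf a$ for even $N$ and $\mathbf a'$ for odd $N$, then $\frac1N\ln|\mathcal J(Nz)|$ converges at no point of the disc.

## 5 Zeros and asymptotics of symmetric polynomials

A number $z\ge0$ lies in the closed ellipse exactly when $\varepsilon\le1/(1+2z)$. By (4) and Theorem 1, for all $N,m\ge1$ and $\beta>0$,

$$\mathrm j_{(m)}(\mathbf a)\ne0\qquad\text{whenever}\qquad\max_i|a_i-1|\le\frac n{n+2m}.\tag{18}$$

For $\beta=2$, this says that the complete homogeneous polynomial $\mathrm h_m$ has no zero in the polydisc of radius $N/(N+2m)$ centered at $(1,\dots,1)$.

The radius in (18) is asymptotically optimal when $\beta$ and $z>0$ are fixed and $m=\lfloor nz\rfloor$. To see this, put $\varepsilon_0=1/(1+2z)$, $c=1-\varepsilon_0$ and $\mathbf a=(u,c,\dots,c)$. Then

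$$\mathcal J_{\mathbf a}(m)=\mathbb E\big(c+(u-c)w\big)^m,\qquad w\sim\mathrm{Beta}(\theta,n-\theta).$$

For real $u$ near $1+\varepsilon_0$, Laplace's method gives

$$\frac1n\ln\mathcal J_{\mathbf a}(m)\longrightarrow\max_{0\le w<1}\big[z\ln(c+(u-c)w)+\ln(1-w)\big].$$

By concavity in $w$, this limit equals $z\ln c$ for $u\le1+\varepsilon_0$ and is strictly larger for $u>1+\varepsilon_0$. It is not real-analytic at $1+\varepsilon_0$.

Suppose that some disc around $u=1+\varepsilon_0$ were free of zeros along a subsequence. The functions $\frac1n\ln|\mathcal J_{\mathbf a}(m)|$ would be harmonic and uniformly bounded above there. A further subsequence would converge to a harmonic function, which is real-analytic. This is a contradiction, so zeros converge to $1+\varepsilon_0$.

For several rows, fix $\beta$, $k$, $\varepsilon$ and $z_*<\frac{1-\varepsilon}{2\varepsilon}$. Theorem 2 gives, for large $N$,

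$$\frac{\mathrm j_{\mathbf m}(\mathbf a)}{\mathrm j_{\mathbf m}(\mathbf 1)}=\exp\Big(n\sum_{i=1}^kH_{\mu_{\mathbf a}}(m_i/n)+O(1)\Big),$$

uniformly over complex $\varepsilon$-confined $\mathbf a$ and partitions with at most $k$ rows and $m_1\le nz_*$. For $\beta=2$ this covers characters of $U(N)$ at unitary matrices whose eigenphases lie in $[-\varphi,\varphi]$ with $0<\varphi<\pi/2$. Such spectra are $\varepsilon$-confined with $\varepsilon=\sin\varphi$.

## Conclusion

Given only a bound on the condition number, the $S$-transform asymptotics of [1] hold in an explicit ellipse, for all $\beta>0$ and any fixed number of leading indices. They hold in no larger open set. In rank one, the closest possible zeros lie at distance of order $N^{-2/3}$ from the ellipse.

Each step of the induction in Section 3.4 shrinks a polydisc, so our proof gives no control when the rank grows with $N$. We do not know whether the whole ellipse survives for rank $k=o(N)$. We also leave open the case of non-zero indices at positions proportional to $N$.
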